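\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,mathtools,xspace}
\usepackage[a4paper,top=3cm,bottom=2.5cm,left=3.2cm,right=3.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\pbil}{\textnormal{PBIL}\xspace}
\newcommand{\umda}{\textnormal{UMDA}\xspace}
\newcommand{\los}{\textnormal{\textsc{LeadingOnes}}\xspace}
\newcommand{\bval}{\textnormal{\textsc{BinVal}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}:}

\title{A Short Runtime Analysis of the\\
Population-Based Incremental Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Population-Based Incremental Learning (\pbil) algorithm samples
$\lambda$ bitstrings from a product distribution and moves the marginals
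a fraction $\eta$ of the way towards the mean of the $\mu$ best samples.
Lehre and Nguyen (PPSN 2018) bounded its expected optimisation time on
\los by $\bigO{n\lambda\log\lambda+n^2}$ for $\lambda=\Omega(\log n)$,
under a condition that couples $\mu/\lambda$ to $\eta$. Their argument
rests on the level-based theorem and on majorisation. We give a short,
self-contained proof that uses neither, and no drift theorem. The
weighted AM--GM inequality shows that a learnt prefix is retained, and a
one-step inequality for a Laplace transform shows that it soon grows.
The proof covers every $\eta=\Omega(1)$ and every constant
$\mu/\lambda<1/e$, which includes all settings of the original theorem,
and it applies equally to \bval.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Population-based incremental
learning, LeadingOnes, BinVal, Runtime analysis, Laplace transform

\section{Introduction}

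An estimation of distribution algorithm searches for an optimum by
repeatedly sampling a probabilistic model and adjusting it in favour of
the better samples. Two standard examples on bitstrings are the \pbil
\cite{Baluja} and the Univariate Marginal Distribution Algorithm (\umda)
\cite{MP}. Both keep one probability per bit and learn from the $\mu$
best of $\lambda$ samples. The \umda overwrites its model in every
generation, while the \pbil gives the new information a weight
$\eta\in(0,1]$.

For the \umda on \los, Dang and Lehre \cite{DL} obtained the expected
optimisation time $\bigO{n\lambda\log\lambda+n^2}$ from the level-based
theorem of Corus et al.\ \cite{CDEL}. For the \pbil, Wu et al.\
\cite{WKM} proved the bound $\bigO{n^{2+\varepsilon}}$ with
$\lambda=n^{1+\varepsilon}$. Lehre and Nguyen \cite[Theorem~3]{LN18}
(see also \cite{LN21}) then extended the bound of Dang and Lehre to the
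\pbil. They assume that $\lambda\ge c\log n$ for a large enough constant
$c$, and that $\gamma_0:=\mu/\lambda$ is a constant with
\begin{equation}\label{eq:LN}
\gamma_0\le\frac{\eta^{\lceil\xi\rceil+1}}{(1+\delta)e},
\qquad\text{where}\quad
\xi:=\frac{\ln p_0}{p_0-1},\quad p_0:=\frac{\gamma_0}{1+\varepsilon},
\end{equation}
for some constants $\delta,\varepsilon>0$. Their proof combines the
Dvoretzky--Kiefer--Wolfowitz inequality, a majorisation theorem, the
construction of an extremal probability vector and a restart argument.
The growth of good individuals is left to the level-based theorem, whose
own proof is a drift analysis of several pages.

Two later papers simplify parts of this theory. Doerr and K\"otzing
\cite{DKo} derive a level-based theorem from their multiplicative
up-drift theorems, which in turn need drift analysis and martingale
concentration. Doerr and Krejca \cite{DKr} give an elementary analysis
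of the \umda on \los for $\mu=\Omega(n\log n)$. For such populations,
all marginals are likely to stay above $1/4$. With a logarithmic
population, one must also show that a marginal recovers quickly from a
value as small as $1/n$.

We prove the theorem of Lehre and Nguyen from two short lemmas. The
first shows that the probability of sampling a learnt prefix stays
large, and it replaces majorisation by the inequality
$(1-\eta)x+\eta y\ge x^{1-\eta}y^\eta$. The second bounds the time to
learn one more bit, and it replaces the level-based theorem by an
inequality of the form $L_{t+1}(s)\le L_t((1+a)s)$ for a Laplace
transform $L_t$. Condition~\eqref{eq:LN} is then no longer needed: it
suffices that $\gamma_0<1/e$ and $\eta=\Omega(1)$.

Some ingredients are borrowed. Inferring the probability of a prefix
from its frequency in the sample, restarting after a failure, and the
transfer to \bval all come from \cite{LN18}. Progress is measured on the
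model from left to right, as in \cite{DKr}, whose conclusion also
anticipates the cost $n/\lambda+\log\min\{\mu,n\}$ of a recovery in the
\umda. An exponential moment with a fixed parameter is one part of the
potential function in \cite{CDEL}. We let the parameter vary with time,
as in the classical iteration of generating functions for branching
processes \cite{AN}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:los}
contains the proof for \los, Section~\ref{sec:bval} treats \bval, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

We maximise a function $f:\{0,1\}^n\to\mathbb{R}$ and write
$[n]:=\{1,\dots,n\}$. The \emph{optimisation time} counts the
evaluations of $f$ until an optimum is first sampled. Asymptotic
statements refer to $n\to\infty$.

\subsection{Two problems}

Both of our functions have the all-ones string as their only optimum.

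\begin{definition}
For $x\in\{0,1\}^n$, let
\[
\los(x):=\sum_{j=1}^n\prod_{i=1}^j x_i
\qquad\text{and}\qquad
\bval(x):=\sum_{i=1}^n2^{n-i}x_i .
\]
\end{definition}

\subsection{Population-Based Incremental Learning}

Let $b:=1-1/n$. The \emph{model} of the \pbil with margins is a vector
$p^{(t)}\in[1/n,b]^n$ of \emph{marginals}, all equal to $1/2$ when
$t=0$. Generation $t$ draws $\lambda$ bitstrings, setting bit $i$ of each
to one with probability $p_i^{(t)}$, with all choices independent. The
samples are numbered $x^{(1)},\dots,x^{(\lambda)}$ from best to worst,
with ties broken arbitrarily, and the next model is
\[
p_i^{(t+1)}:=\max\Bigl\{\frac1n,\ \min\Bigl\{b,\
(1-\eta)p_i^{(t)}+\frac{\eta}{\mu}\sum_{k=1}^{\mu}x_i^{(k)}\Bigr\}\Bigr\}.
\]
Here $\eta$ is the \emph{smoothing parameter} and $\gamma_0=\mu/\lambda$
is the \emph{selective pressure}. We let the process continue after it
has sampled the optimum.

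For $0\le j\le n$, let $N_j^{(t)}$ be the number of samples in generation
$t$ with at least $j$ leading ones. Given all earlier generations,
\[
N_j^{(t)}\sim\mathrm{Bin}\bigl(\lambda,q_j^{(t)}\bigr),
\qquad\text{where}\quad q_j^{(t)}:=\prod_{i=1}^jp_i^{(t)}.
\]
In particular, $q_0^{(t)}=1$ and $N_0^{(t)}=\lambda$.

\subsection{Tools}

Besides Markov's inequality, we use two textbook facts. The weighted
AM--GM inequality states that $(1-\eta)x+\eta y\ge x^{1-\eta}y^\eta$ for
$x,y>0$ and $\eta\in[0,1]$. Hoeffding's inequality \cite{Hoeffding}
states that $\Pr(|N/\lambda-q|>\alpha)\le2e^{-2\alpha^2\lambda}$ for
$N\sim\mathrm{Bin}(\lambda,q)$ and $\alpha>0$.

\section{Runtime Analysis of the PBIL on LeadingOnes}\label{sec:los}

Fix constants $\gamma_0\in(0,1/e)$ and $\eta_0\in(0,1]$, and let
$\eta\in[\eta_0,1]$. Choose a constant
$0<\alpha<\min\{\gamma_0,1/4\}$, depending only on $\gamma_0$ and
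$\eta_0$, such that
\begin{equation}\label{eq:alpha}
(\gamma_0-\alpha)^{1-\eta}\,(1/e-\alpha)^{\eta}\ge\gamma_0+\alpha .
\end{equation}
This is possible by continuity, since the left-hand side increases with
$\eta$ and the inequality is strict for $\eta=\eta_0$ and $\alpha=0$.
Throughout, we assume $n\ge2/\alpha$ and $\lambda\ge2\alpha^{-2}\ln n$.

The \emph{level} of the model in generation $t$ is
\[
\ell_t:=\max\bigl\{j\in\{0,\dots,n\}\bigm| q_j^{(t)}\ge\gamma_0+\alpha\bigr\}.
\]
Generation $t$ is \emph{typical} if
$|N_j^{(t)}/\lambda-q_j^{(t)}|\le\alpha$ for all $j\in[n]$. By
Hoeffding's inequality and a union bound, a generation is typical with
probability at least $1-2n^{-3}$, whatever happened before it.

Samples with at least $j$ leading ones rank above all others, so
$\min\{\mu,N_j^{(t)}\}$ of them are among the $\mu$ best. Hence
\begin{equation}\label{eq:update}
p_i^{(t+1)}\ge(1-\eta)p_i^{(t)}+\eta b\min\bigl\{1,N_j^{(t)}/\mu\bigr\}
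\qquad\text{for all }1\le i\le j\le n.
\end{equation}
The factor $b$ makes the right-hand side at most $b$, so the upper
margin does not affect this inequality. We first show that a typical
generation never lowers the level.

\begin{lemma}\label{lem:keep}
Let generation $t$ be typical and $0\le j\le n$. Then
\[
\ell_t\ge j\quad\Longrightarrow\quad N_j^{(t)}\ge\mu
\quad\Longrightarrow\quad\ell_{t+1}\ge j .
\]
\end{lemma}

\begin{proof}
If $\ell_t\ge j$, then
$N_j^{(t)}/\lambda\ge q_j^{(t)}-\alpha\ge\gamma_0$. Now suppose that
$N_j^{(t)}\ge\mu$, so that $q_j^{(t)}\ge\gamma_0-\alpha$. Since
$b^{n-1}\ge1/e$, we also have $b^j\ge b/e\ge1/e-\alpha$. By
\eqref{eq:update}, the weighted AM--GM inequality and \eqref{eq:alpha},
\[
q_j^{(t+1)}\ge\prod_{i=1}^j\bigl((1-\eta)p_i^{(t)}+\eta b\bigr)
\ge\bigl(q_j^{(t)}\bigr)^{1-\eta}\bigl(b^j\bigr)^{\eta}
\ge\gamma_0+\alpha . \qedhere
\]
\end{proof}

Generation $t$ is \emph{idle} if it is typical, does not sample the
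optimum, and has $\ell_{t+1}=\ell_t$. The second lemma shows that long
runs of idle generations are unlikely. Put
\[
a:=\eta\alpha,\qquad S:=\min\{\alpha\mu,n\},\qquad
r:=\lceil\log_{1+a}S\rceil,\qquad
m:=\Bigl\lceil\frac{3n}{aS}\Bigr\rceil,\qquad \tau:=r+m .
\]
Note that $S\ge1$, because $\alpha\mu\ge\alpha^2\lambda\ge2\ln n$.

\begin{lemma}\label{lem:idle}
Given any history, the probability that the next $\tau$ generations are
all idle is at most $e^{-2}$.
\end{lemma}

\begin{proof}
Condition on the history, number the next generations $0,1,\dots$, and
let $j:=\ell_0$. If $j=n$, then generation $0$ is atypical or samples the
optimum, by Lemma~\ref{lem:keep}. So assume $j<n$. Let
$Y_t:=p_{j+1}^{(t)}$, and let $I_t$ be the indicator of the event that
generations $0,\dots,t-1$ are all idle, with $I_0=1$. Define
\[
L_t(s):=\E\bigl[I_t\,e^{-sY_t}\bigr]\qquad(s\ge0).
\]
This function is at most $1$ and non-increasing in $s$.

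\step{1} We show that
\begin{equation}\label{eq:laplace}
L_{t+1}(s)\le L_t\bigl((1+a)s\bigr)\qquad\text{for }0\le s\le S .
\end{equation}
Write $N:=N_{j+1}^{(t)}$ and $u:=s\eta b/\mu\le\alpha$. If $I_{t+1}=1$,
then generation $t$ is typical and $\ell_{t+1}=j$, so $N<\mu$ by
Lemma~\ref{lem:keep}. In that case \eqref{eq:update} gives
$Y_{t+1}\ge(1-\eta)Y_t+\eta bN/\mu$. Therefore, for every outcome,
\begin{equation}\label{eq:pointwise}
I_{t+1}\,e^{-sY_{t+1}}\le I_t\,e^{-s(1-\eta)Y_t}\,e^{-uN}.
\end{equation}
Condition on any outcome of generations $0,\dots,t-1$ with $I_t=1$. Then
$N\sim\mathrm{Bin}(\lambda,qY_t)$ with
$q:=q_j^{(t)}\ge\gamma_0+\alpha$, so the conditional mean of $e^{-uN}$
is
\[
\bigl(1-qY_t(1-e^{-u})\bigr)^\lambda
\le\exp\bigl(-\lambda q(1-e^{-u})Y_t\bigr).
\]
We have $1-e^{-u}\ge u-u^2/2\ge u(1-\alpha/2)$, $b\ge1-\alpha/2$ and
$q/\gamma_0\ge1+e\alpha$. Thus
\[
\lambda q(1-e^{-u})\ge s\eta\,\frac{q}{\gamma_0}\,(1-\alpha/2)^2
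\ge s\eta(1+e\alpha)(1-\alpha)\ge s\eta(1+\alpha),
\]
where the last inequality uses $e\alpha\le e/4\le e-2$. Since
$(1-\eta)+\eta(1+\alpha)=1+a$, taking expectations in
\eqref{eq:pointwise} proves \eqref{eq:laplace}.

\step{2} We iterate \eqref{eq:laplace}. By monotonicity,
$L_{t+1}(s)\le L_t(\min\{(1+a)s,S\})$ for $0\le s\le S$. Applying this
$r$ times, starting from $s=1$, gives $L_\tau(1)\le L_m(S)$. Moreover,
$Y_t\ge1/n$ implies
\[
L_{t+1}(S)\le L_t(S+aS)\le e^{-aS/n}L_t(S),
\]
so $L_m(S)\le e^{-maS/n}\le e^{-3}$. Finally, $Y_\tau\le1$ yields
$\Pr(I_\tau=1)\le eL_\tau(1)\le e^{-2}$.
\end{proof}

The runtime bound now follows by counting.

\begin{theorem}\label{thm:los}
For all constants $\gamma_0\in(0,1/e)$ and $\eta_0\in(0,1]$ there is a
constant $c>0$ such that the following holds. If $\lambda\ge c\ln n$,
$\mu=\gamma_0\lambda$ and $\eta\in[\eta_0,1]$, then the expected
optimisation time of the \pbil with margins on \los is
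\[
\bigO{n\lambda\log\min\{\lambda,n\}+n^2}.
\]
In particular, the bound $\bigO{n\lambda\log\lambda+n^2}$ holds under
the assumptions of \cite[Theorem~3]{LN18}.
\end{theorem}

\begin{proof}
Take $c:=2\alpha^{-2}$. Since $a\ge\eta_0\alpha$ and
$1\le S\le\min\{\lambda,n\}$, we have $\tau=\bigO{n}$. Using also
$n/S\le1+n/(\alpha\gamma_0\lambda)$, we get
\[
\tau=\bigO{\log\min\{\lambda,n\}+n/\lambda}.
\]
Split the run into \emph{rounds}, each consisting of $2n$ \emph{phases}
of $\tau$ generations. Call a phase idle if all its generations are
idle.

Suppose that all generations of a round are typical and that none
samples the optimum. By Lemma~\ref{lem:keep}, the level never falls
during the round, and so it rises in every generation that is not idle.
It can rise at most $n$ times, so at least $n$ phases are idle.

Given any history before the round, the expected number of idle phases
is at most $2ne^{-2}$ by Lemma~\ref{lem:idle}. By Markov's inequality
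and a union bound over the $2n\tau$ generations, the round misses the
optimum with probability at most
\[
2e^{-2}+2n\tau\cdot2n^{-3}=2e^{-2}+\bigO{1/n},
\]
which is at most $1/2$ for large $n$. The expected number of rounds is
therefore at most $2$, and the expected optimisation time is at most
$4n\tau\lambda$, as required.

For the last claim, $\xi>0$ and \eqref{eq:LN} give $\gamma_0<\eta/e$.
Hence $\gamma_0<1/e$, and we may take $\eta_0:=\gamma_0$.
\end{proof}

The range of Theorem~\ref{thm:los} is strictly larger than that of
\eqref{eq:LN}. Indeed, $\xi>\ln(1/\gamma_0)$, so any $\eta\le1/e$ has
$\eta^{\lceil\xi\rceil+1}<\gamma_0$ and violates \eqref{eq:LN}. For
$c\ln n\le\lambda=\bigO{n/\log n}$, the theorem gives an expected
optimisation time of $\bigO{n^2}$ for every $\eta=\Omega(1)$, as
anticipated in the survey of Krejca and Witt \cite{KW}. The constant
$1/e$ in the assumption on $\gamma_0$ cannot be raised: for $\eta=1$, a
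constant $\gamma_0>1/e$ and $\mu$ at least a large multiple of $\log n$,
Lehre and Nguyen \cite[Theorem~1]{LN19} give the lower bound
$e^{\Omega(\mu)}$ for populations of polynomial size.

\section{Runtime Analysis of the PBIL on BinVal}\label{sec:bval}

Section~\ref{sec:los} uses only two properties of the objective
function. Its optimum is the all-ones string, and a string with more
leading ones always ranks higher, which gives \eqref{eq:update}. As
observed in \cite{LN18}, \bval shares both.

\begin{lemma}\label{lem:bval}
If $\los(x)>\los(y)$, then $\bval(x)>\bval(y)$.
\end{lemma}

\begin{proof}
Let $j:=\los(y)+1$. The strings agree before position $j$, while $x_j=1$
and $y_j=0$. Hence
$\bval(x)-\bval(y)\ge2^{n-j}-\sum_{i=j+1}^n2^{n-i}=1$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:los} also holds with \bval in place of \los.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

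The bound $\bigO{n\lambda\log\lambda+n^2}$ for the \pbil on \los and
\bval follows from two elementary estimates. Because the level is
defined by the model, the memory of the \pbil needs no separate
treatment. Both terms of the bound come from the single inequality
\eqref{eq:laplace}. Raising the argument of the transform from $1$ to
$S$ takes $\bigO{\log\lambda}$ generations, and the lower margin then
makes the transform small within $\bigO{1+n/\lambda}$ generations. We
have not optimised the constants, which depend only on $\gamma_0$ and
$\eta_0$, and we have not treated smoothing parameters $\eta=o(1)$.

\begin{thebibliography}{99}

\bibitem{AN}
K.~B. Athreya and P.~E. Ney.
\emph{Branching Processes}. Springer, 1972.

\bibitem{Baluja}
S.~Baluja.
Population-based incremental learning: A method for integrating genetic
search based function optimization and competitive learning.
Technical report, Carnegie Mellon University, 1994.

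\bibitem{CDEL}
D.~Corus, D.-C. Dang, A.~V. Eremeev and P.~K. Lehre.
Level-based analysis of genetic algorithms and other search processes.
\emph{IEEE Transactions on Evolutionary Computation} 22(5):707--719,
2018. arXiv:1407.7663.

\bibitem{DL}
D.-C. Dang and P.~K. Lehre.
Simplified runtime analysis of estimation of distribution algorithms.
In \emph{Proceedings of GECCO 2015}, pages 513--518.

\bibitem{DKo}
B.~Doerr and T.~K\"otzing.
Multiplicative up-drift.
In \emph{Proceedings of GECCO 2019}, pages 1470--1478.
Extended version: arXiv:1904.05682.

\bibitem{DKr}
B.~Doerr and M.~S. Krejca.
A simplified run time analysis of the univariate marginal distribution
algorithm on LeadingOnes. arXiv:2004.04978, 2020.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}
58(301):13--30, 1963.

\bibitem{KW}
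M.~S. Krejca and C.~Witt.
Theory of estimation-of-distribution algorithms.
arXiv:1806.05392, 2018.

\bibitem{LN18}
P.~K. Lehre and P.~T.~H. Nguyen.
Level-based analysis of the population-based incremental learning
algorithm. In \emph{Proceedings of PPSN XV}, 2018. arXiv:1806.01710.

\bibitem{LN19}
P.~K. Lehre and P.~T.~H. Nguyen.
Runtime analysis of the univariate marginal distribution algorithm under
low selective pressure and prior noise.
In \emph{Proceedings of GECCO 2019}, pages 1497--1505. arXiv:1904.09239.

\bibitem{LN21}
P.~K. Lehre and P.~T.~H. Nguyen.
Runtime analyses of the population-based univariate estimation of
distribution algorithms on LeadingOnes. \emph{Algorithmica} 83, 2021.

\bibitem{MP}
H.~M\"uhlenbein and G.~Paa{\ss}.
From recombination of genes to the estimation of distributions I.
Binary parameters. In \emph{Proceedings of PPSN IV}, pages 178--187,
1996.

\bibitem{WKM}
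Z.~Wu, M.~Kolonko and R.~H. M\"ohring.
Stochastic runtime analysis of the cross-entropy algorithm.
\emph{IEEE Transactions on Evolutionary Computation} 21(4):616--628,
2017.

\end{thebibliography}

\end{document}
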